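# Nonconvex Regularization in Gaussian Tensor Regression: Concavity ζ at Noise σ Matches Any Estimator at Noise σ/ζ

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle guarantees for nonconvex tensor regression require the concavity of the penalty to stay below the curvature of the loss, and they have been obtained one structure at a time. In this paper, we determine what this requirement costs for arbitrary structures, under Gaussian noise of known level $\sigma$. Fix a design, a number $\zeta\in(0,1)$, and any estimator. We show that some regularizer of relative concavity $\zeta$ has, at every coefficient tensor, a prediction risk no larger than that of the estimator at noise level $\sigma/\zeta$. The factor $1/\zeta$ cannot be improved. Such regularizers are also minimax over every star-shaped set within the factor $2\log(1/\zeta)/(1-\zeta)-1$, which is optimal up to an additive 1. For CP, Tucker, and tensor network formats, they attain the parameter-count rate up to a logarithm, and the exact oracle constant on average over smooth points as $\sigma\to0$. For independent standard Gaussian covariates and sufficiently many samples, a design-independent regularizer satisfies an analogous Frobenius bound at all stationary points near the truth. The regularizers come from optimal transport. They need not be separable, and no efficient algorithm is claimed.

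## 1. Introduction

Tensor regression describes linear relationships between multi-dimensional arrays. The coefficient tensor usually has far more entries than there are samples, so its estimation relies on structure such as sparsity or low-rankness. Raskutti et al. (2019) developed a general theory of convex regularization for this problem. Convex penalties shrink strong signals, however, and even the best convex penalty can be suboptimal (Celentano & Montanari, 2022; see also Tan et al., 2026).

Nonconvex penalties such as SCAD (Fan & Li, 2001) and MCP (Zhang, 2010) were designed to remove this bias. Wang, Shi & Zhao (2025) studied them for five sparse or low-rank tensor structures and left tensor decompositions open. As in Loh & Wainwright (2015), their central condition is that the concavity of the penalty be smaller than the curvature of the loss. This condition makes the estimator stable. It is not clear which structures can be exploited under it, or how much accuracy it gives up.

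In this paper, we answer both questions. Let $\zeta<1$ be the ratio of concavity to curvature. Under Gaussian noise of known level $\sigma$ and any fixed design, every prediction risk function attainable at noise level $\sigma/\zeta$ is dominated by penalized least squares with concavity $\zeta$. No structural assumption is involved, and the factor $1/\zeta$ is sharp. We derive consequences for minimax risks and tensor decompositions. We also prove a local version in Frobenius norm for standard Gaussian designs.

The closest general result concerns the boundary case $\zeta=1$. Admissible estimators are generalized posterior means (Brown, 1971), and posterior means are penalized least squares estimators (Gribonval, 2011). The resulting objective has no curvature margin, and the estimator can have an arbitrarily large Lipschitz constant. For $\zeta<1$, earlier work studies particular constructions: Q-aggregation (Dai et al., 2012), design-dependent penalties (Selesnick, 2017), quadratic envelopes (Carlsson, 2019), and learned regularizers (Goujon et al., 2024). To our knowledge, no dimension-free comparison with all estimators was available.

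Our construction is one step of the scheme of Jordan et al. (1998), started from the law of the data. We show that this step is a contraction by adapting the entropic proof of Caffarelli's (2000) theorem due to Fathi et al. (2020); see also Chewi & Pooladian (2023), and Lee (2018) for related Hessian bounds along the scheme. The risk calculation borrows the trace–determinant comparison of Talagrand (1996) and Cordero-Erausquin (2002), and the flow bound of Otto & Villani (2000). All proofs are in the Appendix.

## 2. Preliminary

Tensors are written in calligraphic letters. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, which is universal unless stated otherwise. A set $\Theta$ is star-shaped if $s\Theta\subseteq\Theta$ for all $s\in[0,1]$. Estimators may be randomized. Regularizers are proper and lower semicontinuous, and may take the value $+\infty$.

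**Proximal Maps** On a Euclidean space, let $\mathcal P_\zeta$ be the set of $1/(1-\zeta)$-Lipschitz maps that are gradients of convex functions. These are exactly the maps
$$\Phi(y)=\arg\min_v\ \tfrac12\|y-v\|^2+f(v),\qquad f+\tfrac\zeta2\|\cdot\|^2\ \text{convex}.\tag{1}$$
Indeed, $\Phi=\nabla\psi$ corresponds to $f=\psi^*-\frac12\|\cdot\|^2$, by the duality between smoothness and strong convexity.

## 3. Problem Formulation

### 3.1. Tensor Regression

We observe
$$\mathcal Y^{(i)}=\langle\mathcal X^{(i)},\mathcal A^\star\rangle+\sigma\mathcal E^{(i)},\qquad i=1,\dots,n,$$
where $\mathcal A^\star\in\mathbb R^{d_1\times\cdots\times d_N}$ and the contraction is over the first $M$ modes. The noise entries are i.i.d. standard Gaussian and independent of the covariates. Let $p=d_1\cdots d_M$, $q=d_{M+1}\cdots d_N$, and $P=pq$. Write $\mathfrak X(\mathcal A)=(\langle\mathcal X^{(i)},\mathcal A\rangle)_{i\le n}$. We study the problem
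$$\min_{\mathcal A}\ \mathcal L(\mathcal A)+\mathcal R(\mathcal A),\qquad \mathcal L(\mathcal A)=\frac1{2n}\|\mathcal Y-\mathfrak X(\mathcal A)\|^2.\tag{2}$$
For a fixed design, the prediction risk of $\widehat{\mathcal A}$ is $n^{-1}\mathbb E\|\mathfrak X(\widehat{\mathcal A}-\mathcal A^\star)\|^2$.

### 3.2. Nonconvex Regularization

We say that $\mathcal R$ has *relative concavity* $\zeta$ if $\mathcal R+\zeta\mathcal L$ is convex. For $\zeta<1$, problem (2) is then convex and all of its solutions have the same fitted values.

For an orthonormal design, $\mathfrak X^*\mathfrak X=nI$, the condition says that $\mathcal R+\frac\zeta2\|\cdot\|^2$ is convex. This is the curvature condition of Wang et al. (2025). It holds with $\zeta=1/a$ for MCP and $\zeta=1/(a-1)$ for SCAD. We keep only this condition. The regularizer may depend on $\sigma$, but never on the responses.

## 4. Main Theory

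For $\zeta\in(0,1)$, define a probability density on $[\zeta,1]$ and a constant by
$$w_\zeta(s)=\frac{2s-\zeta}{1-\zeta},\qquad C_\zeta=\int_\zeta^1\frac{w_\zeta(s)}{s^2}\,ds=\frac{2\log(1/\zeta)}{1-\zeta}-1.$$
Families of estimators indexed by $s$ are assumed to have risks that are measurable in $s$.

### 4.1. Arbitrary Designs

**Theorem 1** (Domination). *Fix a design, $\sigma>0$, and $\zeta\in(0,1)$. For $s\in[\zeta,1]$, let $\delta_s$ be any estimator, with prediction risk $r_s(\mathcal A^\star)$ at noise level $\sigma/s$. There is a regularizer of relative concavity $\zeta$ such that, at noise level $\sigma$, the solutions of (2) satisfy*
$$\frac1n\mathbb E\|\mathfrak X(\widehat{\mathcal A}-\mathcal A^\star)\|^2\le\int_\zeta^1w_\zeta(s)\,r_s(\mathcal A^\star)\,ds\qquad\text{for every }\mathcal A^\star.$$
*In particular, the right-hand side may be replaced by the risk of any single estimator at noise level $\sigma/\zeta$.*

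Theorem 1 has no remainder term and needs no condition on the design. It compares entire risk functions, so adaptation and oracle behavior are inherited together. For replicated designs, raising the noise level to $\sigma/\zeta$ amounts to keeping a fraction $\zeta^2$ of the sample.

**Corollary 2** (Equal noise levels). *Fix a design, $\sigma>0$, and $\zeta\in(0,1)$. If an estimator has prediction risk $r(\cdot)$ at noise level $\sigma$, then some regularizer of relative concavity $\zeta$ has prediction risk at most*
$$C_\zeta\sup_{\zeta\le s\le1}r(s\mathcal A^\star)\qquad\text{for every }\mathcal A^\star.$$
*Hence, over any star-shaped set, the infimum of the maximal risk of such regularizers is at most $C_\zeta$ times the minimax risk.*

We have $C_\zeta\to1$ as $\zeta\to1$, and $C_{1/3}<2.3$. If any procedure attains an oracle rate above signal strength $\nu$, then concavity $\zeta$ attains it above $\nu/\zeta$, within the factor $C_\zeta$. The familiar threshold $a\lambda=\lambda/\zeta$ of MCP thus reflects a rule valid for every structure.

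### 4.2. Lower Bounds

**Theorem 3** (Sharpness). *Fix $\zeta\in(0,1)$ and consider orthonormal designs of arbitrary dimension with $\sigma^2/n=1$.*

*(i) For every $s\in(\zeta,1]$, there is a sequence of finite parameter sets with the following property. Their minimax risks at noise level $\sigma/s$ are bounded, while the best maximal risk of regularizers of relative concavity $\zeta$ at noise level $\sigma$ tends to infinity.*

*(ii) The factor $C_\zeta$ for star-shaped sets cannot be replaced by any number smaller than*
$$c_\zeta=\frac{2(\log(1/\zeta)-1+\zeta)}{(1-\zeta)^2}\ \ge\ C_\zeta-1.$$

The worst-case price of concavity $\zeta$ is therefore $2\log(1/\zeta)+O(1)$. In particular, no dimension-free factor works for convex regularizers.

### 4.3. Gaussian Designs

The regularizer in Theorem 1 depends on the design. The next result removes this dependence and bounds the estimation error, allowing $n\ll P$. Stationarity means $0\in\nabla\mathcal L+\partial\mathcal R$, with the usual subdifferential of a weakly convex function.

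**Theorem 4** (Estimation error). *Let the covariate entries be i.i.d. standard Gaussian, and fix $0<\zeta<\zeta'<1$ and $\varepsilon\in(0,1)$. For $s\in[\zeta,1]$, let $\delta_s$ be any estimator of $\mathcal A^\star$ from $\mathcal A^\star+\sigma\mathcal G/(s\sqrt n)$, where $\mathcal G$ is standard Gaussian. There are constants $c,C>0$ depending only on $(\zeta,\zeta',\varepsilon)$, and a design-independent regularizer with $\mathcal R+\frac{\zeta'}2\|\cdot\|^2$ convex, such that the following holds. Suppose that $K\ge1$,*
$$\int_\zeta^1w_\zeta(s)\,\mathbb E\|\delta_s-\mathcal A^\star\|^2\,ds\le\frac{\sigma^2K}n,\qquad n\ge C(K+q).$$
*Then, with probability at least $1-\varepsilon$, problem (2) has a local minimizer in the ball $\|\mathcal A-\mathcal A^\star\|<c\sigma$, and every stationary point $\widehat{\mathcal A}$ in this ball satisfies $\|\widehat{\mathcal A}-\mathcal A^\star\|\le U$. Here $U$ is a random variable with*
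$$\mathbb EU^2\le(1+\varepsilon)\,\sigma^2K/n.$$

### 4.4. Tensor Decompositions

Let $\Theta$ be the image of a homogeneous polynomial map of degree $\ell\ge1$ from $\mathbb R^k$ to the tensor space. For CP rank at most $r$, we have $k=r\sum_jd_j$ and $\ell=N$. The Tucker, tensor train, and tensor ring formats are also of this form.

**Theorem 5** (Oracle property). *Fix a design and $\zeta\in(0,1)$. There are regularizers of relative concavity $\zeta$, one for each $\sigma>0$, with both of the following properties.*

*(i) The prediction risk is $\lesssim C_\zeta\,\sigma^2k\log(2\ell P)/n$ at every $\mathcal A^\star\in\Theta$.*

*(ii) Let $\mathcal M$ be the set of points near which the closure of $\mathfrak X(\Theta)$ is a smooth manifold of dimension $k_0$. If $\mathfrak X(\mathcal A^\star)$ is drawn from a smooth, compactly supported density on $\mathcal M$, then*
$$\limsup_{\sigma\to0}\ \sigma^{-2}\,\mathbb E\|\mathfrak X(\widehat{\mathcal A}-\mathcal A^\star)\|^2\le k_0.$$

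*Moreover, Theorem 4 applies to all $\mathcal A^\star\in\Theta$ with one regularizer and $K\lesssim C_\zeta k\log(2\ell P)$.*

Part (i) needs no incoherence, conditioning, or signal strength assumption. In part (ii), $k_0$ is the exact constant of the oracle that knows the tangent space of the model at the truth. It is attained for every fixed $\zeta$, however small.

## 5. Conclusions and Future Work

Under Gaussian noise of known level, restricting the relative concavity to $\zeta$ costs at most a factor $1/\zeta$ in the noise level for prediction, and this is the exact worst case. Several limitations remain. The regularizers are obtained by compactness and may be hard to evaluate. Theorem 4 does not exclude distant stationary points. The best minimax factor is located only in the interval $[c_\zeta,C_\zeta]$.

# Appendix

## A. Cited Results

Let $g$ be standard Gaussian, and let $\mathrm{gw}(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}\langle g,u\rangle$ be the Gaussian width.

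- **(T1)** The convolution of two log-concave functions is log-concave (Prékopa, 1973).
- **(T2)** If a Lipschitz gradient $T$ of a convex function pushes a positive density $\rho$ to a density $\eta$, then $\rho=\eta(T)\det\nabla T$ almost everywhere (McCann, 1997).
- **(T3)** For a bounded random vector $\theta$ independent of $g$, let $I_s$ be the mutual information between $\theta$ and $s\theta+g$. Let $\mathrm{mmse}(s)=\mathbb E\|\theta-\mathbb E[\theta\mid s\theta+g]\|^2$. Then $dI_s/ds=s\,\mathrm{mmse}(s)$ (Guo et al., 2005).
- **(T4)** Let $X$ be an $n\times p$ standard Gaussian matrix, and let $\mathcal S$ be a symmetric set of $p\times q$ matrices of norm at most $R$. Then
$$\mathbb E\sup_{u\in\mathcal S}\Big|\tfrac1n\|Xu\|^2-\|u\|^2\Big|\lesssim\frac{\mathrm{gw}(\mathcal S)^2}n+\frac{R\,\mathrm{gw}(\mathcal S)}{\sqrt n}.$$
This is the chaos bound of Krahmer et al. (2014) combined with the majorizing measure theorem. It is applied to the maps $X\mapsto Xu/\sqrt n$, which have Hilbert–Schmidt norm $\|u\|$ and operator norm at most $\|u\|/\sqrt n$.
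- **(T5)** Any $b$ polynomials of degree at most $\ell$ in $j$ real variables realize at most $(C\ell b)^j$ sign patterns in $\{-1,0,1\}^b$ (Warren, 1968; Pollack & Roy, 1993).

## B. Proofs of the Theoretical Results

### B.1. Proof of Theorem 1 and Corollary 2

We first work in the model $Y=\theta+g$ in $\mathbb R^m$. For $\Phi\in\mathcal P_\zeta$, put
$$\mathrm{risk}(\Phi,\theta)=\mathbb E\|\Phi(\theta+g)-\theta\|^2,\qquad J(\Phi,\theta)=\mathbb E\nabla\Phi(\theta+g)=\mathbb E[\Phi(\theta+g)g^\top].$$
The function $\omega(H)=\operatorname{tr}H-m-\log\det H$ is nonnegative, convex, and lower semicontinuous on positive semidefinite matrices. Let $\gamma_v$ be the density of $N(0,vI)$, and let $\mathrm{KL}(Z)$ be the relative entropy of the law of $Z$ with respect to $\gamma_1$.

In Lemmas 1 and 2, $\theta$ is random and takes finitely many values $\theta_j$ with probabilities $\pi_j$. Let $\rho$ be the density of $Y$. For $t\in(0,1)$, define
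$$\mathcal J(t)=\inf_Z\big\{t\,\mathbb E\|Y-Z\|^2+2(1-t)\,\mathrm{KL}(Z)\big\},\tag{3}$$
where $Z$ ranges over random vectors jointly distributed with $Y$.

**Lemma 1.** *Let $\tau=(1-t)/t$. There is a convex Lipschitz function $u$ such that the map*
$$T(y)=\arg\min_z\ u(z)+\|y-z\|^2/(2\tau)$$
*pushes $\rho$ to the density $\eta\propto e^u\gamma_1$. Moreover, $Z=T(Y)$ attains (3).*

*Proof.* Let $L=\max_j\|\theta_j\|$, and let $\mathcal U$ be the set of convex $L$-Lipschitz functions vanishing at $0$. This set is convex, and compact for locally uniform convergence. Fix $\epsilon>0$ and put $v=1+\tau\epsilon$. For $u\in\mathcal U$, define
$$Q=-\epsilon\log\big(e^{-u/\epsilon}*\gamma_{\tau\epsilon}\big),\qquad \Lambda=\log\frac{(e^{Q/\epsilon}\rho)*\gamma_{\tau\epsilon}}{\gamma_v}.$$
The function $Q$ is $L$-Lipschitz, and it is convex by (T1). Completing the square gives
$$e^{\Lambda(z)}=\sum_j\pi_j\,\mathbb E\exp\Big\{\frac{\langle z,\theta_j\rangle-\|\theta_j\|^2/2}{v}+\frac1\epsilon Q\Big(\theta_j+\frac{z-\theta_j}v+\sqrt{\tfrac{\tau\epsilon}v}\,g\Big)\Big\}.$$
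Each exponent is convex and $(1+1/\epsilon)L$-Lipschitz in $z$. The function $\Lambda$ inherits the Lipschitz bound, and it inherits convexity by Hölder's inequality.

Thus $u\mapsto(\Lambda-\Lambda(0))/(1+1/\epsilon)$ maps $\mathcal U$ into itself. This map is continuous by dominated convergence. By the Schauder–Tychonoff theorem it has a fixed point $u_\epsilon$.

Take $Q$ and $\Lambda$ associated with $u_\epsilon$. Given $Y=y$, draw $Z_\epsilon$ from the probability density
$$\gamma_{\tau\epsilon}(z-y)\exp\{(Q(y)-u_\epsilon(z))/\epsilon\}.$$
The marginal density of $Z_\epsilon$ is $\gamma_ve^{\Lambda-u_\epsilon/\epsilon}$. By the fixed point equation, it is proportional to $\gamma_ve^{u_\epsilon}$. The conditional density is $1/(\tau\epsilon)$-strongly log-concave, and its mode $T_\epsilon(y)$ minimizes $u_\epsilon(z)+\|y-z\|^2/(2\tau)$. Integration by parts gives $\mathbb E\|Z_\epsilon-T_\epsilon(Y)\|^2\le m\tau\epsilon$.

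Along a subsequence $\epsilon\to0$, we have $u_\epsilon\to u\in\mathcal U$ and hence $T_\epsilon\to T$ pointwise. The law of $Z_\epsilon$ converges both to the law of $T(Y)$ and to $\eta$. This proves the first claim.

For any competitor $Z$, we have $\mathrm{KL}(Z)\ge\mathbb Eu(Z)-\log\int e^u\gamma_1$, with equality when $Z\sim\eta$. Also, $u(Z)+\|Y-Z\|^2/(2\tau)$ is minimized pointwise by $Z=T(Y)$. These two facts prove the second claim. ∎

The map $T$ is the proximal map of a convex function. By Moreau's decomposition, $T$ and $\mathrm{id}-T$ are both 1-Lipschitz gradients of convex functions. Therefore
$$\Phi_t=\frac{\mathrm{id}-T}{1-t}\in\mathcal P_t.$$
Write $H=\nabla T(Y)$, and set
$$\Delta=T(Y)-t\theta-g,\qquad D=\mathbb E\operatorname{tr}(I-H),\qquad S=\mathbb E\,\omega(H).$$
Then $\Phi_t(Y)-\theta=-\Delta/(1-t)$. Stein's identity gives $\mathbb E\langle g,\Delta\rangle=-D$.

**Lemma 2.** *The function $B(t)=\mathcal J(t)-t(1-t)\mathbb E\|\theta\|^2+2(1-t)I_1$ satisfies*
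$$B(t)=\mathbb E\|\Delta\|^2+2(1-t)S\le(1-t)\int_t^1(2s-t)\,\mathrm{mmse}(s)\,ds.\tag{4}$$

*Proof.* The differential entropy of $Y$ exceeds that of $g$ by $I_1$. By (T2), it exceeds that of $T(Y)$ by $-\mathbb E\log\det H=S+D$. These entropies are finite because $\log\rho$ and $\log\eta$ grow at most quadratically. Hence
$$2\,\mathrm{KL}(T(Y))=\mathbb E\|T(Y)\|^2-m+2(S+D)-2I_1=\mathbb E\|t\theta+\Delta\|^2+2S-2I_1.\tag{5}$$
We also have $Y-T(Y)=(1-t)\theta-\Delta$. Substitute both formulas into (3). The terms involving $\langle\theta,\Delta\rangle$ cancel, which gives the equality in (4).

For the inequality, we construct a competitor. The laws of $s\theta+g$ solve the continuity equation with velocity $v_s(y)=\mathbb E[\theta\mid s\theta+g=y]$. This field is smooth, bounded, and uniformly Lipschitz in $y$. The solution of $\dot x_s=v_s(x_s)$ with $x_1=Y$ therefore satisfies $x_s\sim s\theta+g$. By Cauchy–Schwarz,
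$$\mathbb E\|Y-x_t\|^2\le(1-t)\int_t^1\big(\mathbb E\|\theta\|^2-\mathrm{mmse}(s)\big)\,ds.$$
Moreover, $2\,\mathrm{KL}(x_t)=t^2\mathbb E\|\theta\|^2-2I_t$. Taking $Z=x_t$ in (3) yields
$$B(t)\le2(1-t)(I_1-I_t)-t(1-t)\int_t^1\mathrm{mmse}(s)\,ds.$$
Now apply (T3). ∎

The next lemma passes from priors to pointwise bounds.

**Lemma 3.** *Let $G(\Phi,\theta)\ge\mathrm{risk}(\Phi,\theta)$ be convex in $\Phi\in\mathcal P_\zeta$ and lower semicontinuous for locally uniform convergence. Let $b:\mathbb R^m\to[0,\infty]$. Suppose that for every finitely supported prior, some $\Phi\in\mathcal P_\zeta$ satisfies $\mathbb EG(\Phi,\theta)\le\mathbb Eb(\theta)$. Then one $\Phi\in\mathcal P_\zeta$ satisfies $G(\Phi,\theta)\le b(\theta)$ for all $\theta$.*

*Proof.* The class $\mathcal P_\zeta$ is convex, closed, and uniformly Lipschitz. A bound on the risk at $\theta$ bounds $\Phi(\theta)$. By Arzelà–Ascoli, the sublevel sets of $G(\cdot,\theta)$ are compact. It thus suffices to treat finitely many points $\theta_1,\dots,\theta_l$ with $b(\theta_j)<\infty$.

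Consider the set of $x\in\mathbb R^l$ for which some $\Phi$ has $G(\Phi,\theta_j)-b(\theta_j)\le x_j$ for all $j$. This set is nonempty, convex, closed, upward closed, and bounded below. If it did not contain $0$, strict separation would give a probability vector $\pi$ with $\inf_x\langle\pi,x\rangle>0$. Since the set is bounded below, we may perturb $\pi$ to have positive entries. This contradicts the hypothesis. ∎

Let $\delta_s$ be estimators of $\theta$ from $\theta+g/s$, with risks $r_s(\theta)$, and put
$$b(\theta)=\int_\zeta^1w_\zeta(s)\,r_s(\theta)\,ds.$$
Under any prior, $\mathrm{mmse}(s)\le\mathbb Er_s(\theta)$. Take $t=\zeta$ in (4), divide by $(1-\zeta)^2$, and apply Jensen's inequality to $\omega$ conditionally on $\theta$. Lemma 3 then gives $\Phi\in\mathcal P_\zeta$ such that
$$\mathrm{risk}(\Phi,\theta)+\frac2{1-\zeta}\,\omega\big(I-(1-\zeta)J(\Phi,\theta)\big)\le b(\theta)\qquad\text{for all }\theta.\tag{6}$$

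We now prove Theorem 1. Identify the range of $\mathfrak X$ with $\mathbb R^m$ and put $\theta=\mathfrak X(\mathcal A^\star)/\sigma$. The projection of $\mathcal Y/\sigma$ on this range is $\theta+g$, and its orthogonal component is independent noise. Each regression estimator therefore defines a randomized estimator of $\theta$.

Take $\Phi$ from (6) and its penalty $f$ from (1), and set
$$\mathcal R(\mathcal A)=\frac{\sigma^2}n\,f\big(\mathfrak X(\mathcal A)/\sigma\big).$$
Then $\mathcal R+\zeta\mathcal L$ is convex, and the solutions of (2) are the tensors with $\mathfrak X(\widehat{\mathcal A})/\sigma=\Phi(\theta+g)$. Since $\omega\ge0$, the bound follows from (6). For the last assertion, let $\delta_s$ add independent noise up to level $\sigma/\zeta$ and then apply the given estimator.

For Corollary 2, let $\delta$ be the given estimator and take $\delta_s(\mathcal Y)=\delta(s\mathcal Y)/s$. Its risk at noise level $\sigma/s$ is $r(s\mathcal A^\star)/s^2$. For the minimax claim, choose $\delta$ arbitrarily close to minimax. ∎

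### B.2. Proof of Theorem 3

The model is $y=\theta+g$, and by (1) all estimators in question are $1/(1-\zeta)$-Lipschitz.

Fix $\zeta<s_1<\dots<s_l\le1$. Let $a_j^2$ be fixed positive multiples of a parameter $K\to\infty$. Split the coordinates into $l$ blocks of sizes $\lceil\exp(s_j^2a_j^2/2)\rceil$. Let $\Theta_K$ consist of the vectors $\sum_ja_je_{i_j}$, with $i_j$ in block $j$.

**Lower bound.** Choose the $i_j$ independently and uniformly. Put $W(s)=(s-\zeta)^2/(1-\zeta)^2$. We claim that every $1/(1-\zeta)$-Lipschitz map $\Phi$ has average risk at least
$$\sum_ja_j^2\,W(s_j)-o(K).\tag{7}$$
We may assume that its average risk is at most $\sum_ja_j^2$. Fix $j$ and a small $\epsilon>0$, and set
$$b=(1-\epsilon)s_ja_j,\qquad y'=y-(a_j-b)e_{i_j}.$$
The Lipschitz property gives $\mathbb E\|\Phi(y')\|^2=O(K)$.

Let $\pi$ be the posterior distribution of $i_j$ given $y'$. We have
$$\pi_{i_j}\le\exp\big\{b\big(b+g_{i_j}-\max\nolimits_{i\ne i_j}g_i\big)\big\},$$
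where the maximum is over block $j$ and equals $(1+o_{\mathbb P}(1))s_ja_j$. Thus $\mathbb E\|\pi\|^2=\mathbb E\pi_{i_j}\to0$. By Cauchy–Schwarz,
$$\mathbb E\,\Phi(y')_{i_j}=\mathbb E\langle\Phi(y'),\pi\rangle=o(\sqrt K).$$
Using the Lipschitz property again,
$$a_j-\mathbb E\,\Phi(y)_{i_j}\ge a_j-\frac{a_j-b}{1-\zeta}-o(\sqrt K)=a_j\,\frac{(1-\epsilon)s_j-\zeta}{1-\zeta}-o(\sqrt K).$$
Apply Jensen's inequality, sum over the blocks, and let $\epsilon\to0$. This proves (7).

**Upper bound.** Apply hard thresholding at level $(1+\epsilon)s_ja_j$ in block $j$. The null coordinates contribute $o(1)$ to the risk. A coordinate with mean $x$ contributes at most $1+x^2\,\mathbb P(\text{it is discarded})$. Uniformly over $c\in[0,1]$ and $\theta\in\Theta_K$, the risk at $c\theta$ is therefore at most
$$c^2\sum_{j:\ c\le(1+2\epsilon)s_j}a_j^2+O(1).\tag{8}$$

For (i), take $l=1$ and $(1+2\epsilon)s_1<s$. Observing $\theta$ at noise level $1/s$ is equivalent to observing $s\theta$ at noise level $1$. By (8) the minimax risk is bounded, whereas (7) diverges.

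For (ii), take $s_l=1$ and $a_j^2=K(s_j^{-2}-s_{j+1}^{-2})$, where $s_{l+1}=\infty$. The sum in (8) telescopes. Hence the star-shaped set $[0,1]\Theta_K$ has minimax risk at most $(1+2\epsilon)^2K+O(1)$. With $s_0=\zeta$, the leading term of (7) equals
$$K\sum_js_j^{-2}\big(W(s_j)-W(s_{j-1})\big).$$
As the partition is refined, the sum tends to $\int_\zeta^1s^{-2}W'(s)\,ds=c_\zeta$. Finally, since $\log(1/\zeta)\ge1-\zeta$,
$$C_\zeta-c_\zeta=\frac{1+\zeta}{1-\zeta}-\frac{2\zeta\log(1/\zeta)}{(1-\zeta)^2}\le1.\qquad∎$$

### B.3. Proof of Theorem 4

In this subsection, implicit constants depend only on $(\zeta,\zeta',\varepsilon)$. We first control the degrees of freedom, with $b$ defined as in Section B.1.

**Lemma 4.** *There are $\zeta_2\in(\zeta,\zeta')$, depending only on $(\zeta,\zeta',\varepsilon)$, and $\Phi\in\mathcal P_{\zeta_2}$ such that, for all $\theta$,*
$$\mathrm{risk}(\Phi,\theta)\le(1+\varepsilon/4)\,b(\theta),\qquad\operatorname{tr}J(\Phi,\theta)\lesssim b(\theta).$$

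*Proof.* Choose $\zeta_2$ with $(1-\zeta)/(1-\zeta_2)\le1+\varepsilon/8$. Fix a finitely supported prior and put $\bar b=\mathbb Eb(\theta)$. For $t\in[\zeta,\zeta_2]$, Lemma 2 gives
$$0\le B(t)\le(1-t)(1-\zeta)\,\bar b.$$
Hence $\Phi_t$ has average risk at most $(1+\varepsilon/8)\bar b$.

Among the competitors $Z=cT(Y)$ in (3), the choice $c=1$ is optimal. Differentiating in $c$ gives
$$\mathbb E\langle T(Y)-tY,\,T(Y)\rangle=(1-t)m.$$
Since $T(Y)-tY=(1-t)g+\Delta$, this reads
$$(2-t)D=\mathbb E\|\Delta\|^2+t\,\mathbb E\langle\theta,\Delta\rangle.\tag{9}$$

The function $\mathcal J$ is an infimum of affine functions of $t$, so it is concave and locally Lipschitz. Wherever it is differentiable, $\mathcal J'(t)=\mathbb E\|Y-T(Y)\|^2-2\,\mathrm{KL}(T(Y))$. By (5),
$$B'(t)=-2\,\mathbb E\langle\theta,\Delta\rangle-2S.$$
Since $0\le B\le\bar b$ on $[\zeta,\zeta_2]$, some $t\in(\zeta,\zeta_2)$ satisfies $-B'(t)\le\bar b/(\zeta_2-\zeta)$. For this $t$, (9) and $S\ge0$ give
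$$\mathbb E\operatorname{tr}J(\Phi_t,\theta)=\frac D{1-t}\le\frac{2\bar b}{(1-\zeta_2)(\zeta_2-\zeta)}.$$
Let $\alpha_0=\varepsilon(1-\zeta_2)(\zeta_2-\zeta)/16$. Apply Lemma 3 in $\mathcal P_{\zeta_2}$ to the loss $\mathrm{risk}+\alpha_0\operatorname{tr}J$ and the bound $(1+\varepsilon/4)b$. Both terms of this loss are nonnegative, so each obeys the bound. ∎

**Setup.** Regard $\theta=\sqrt n\mathcal A^\star/\sigma$ as a $p\times q$ matrix. Let $X$ and $E$ be the $n\times p$ and $n\times q$ matrices of covariates and standardized noise. Put
$$W=X^\top X/n,\qquad Z=X^\top E/\sqrt n,\qquad G=X^\top E(E^\top E)^{-1/2}.$$
The matrix $G$ is standard Gaussian and independent of $E$.

Let $f$ be the penalty of the map $\Phi$ in Lemma 4, and let $\kappa=1-\zeta_2$. We will choose small constants $\beta$, $\alpha$, $c$, and then a large constant $C$, in this order. Require $\beta\le\kappa/4$ and $\zeta_2/(1-\beta)\le\zeta'$. Define
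$$\mathcal R(\mathcal A)=\frac{\sigma^2}{n(1-\beta)}\,f(\sqrt n\mathcal A/\sigma).$$

Let $F(h)=f(\theta+h)+\frac12\|h\|^2$, shifted so that its minimum is $0$. It is $\kappa$-strongly convex, and we call its minimizer $e_0$. In the variable $h=\sqrt n(\mathcal A-\mathcal A^\star)/\sigma$, the objective (2) is a positive multiple of $F$ plus a quadratic with gradient $-\xi(h)$, where
$$\xi(h)=(1-\beta)\big(G+V(h)\big)+\beta h,\qquad V(h)=Z-G+(I-W)h.$$
Stationarity thus means $\xi(h)\in\partial F(h)$.

The denoising error $e=\Phi(\theta+G)-\theta$ satisfies $G\in\partial F(e)$. With $\Psi=\langle G,e-e_0\rangle$, it follows that
$$F(e)\le\Psi,\qquad\langle G,h-e_0\rangle\le F(h)+\Psi\quad\text{for all }h.\tag{10}$$
Lemma 4 gives $\mathbb E\Psi\lesssim K$ and $\mathbb E\|e\|^2\le(1+\varepsilon/4)K$. Strong convexity then gives $\|e_0\|^2\lesssim K$, and hence $\|h\|^2\lesssim F(h)+K$ for all $h$.

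**The good event.** Let $\mathcal D$ be the symmetric convex hull of $e_0$ and $\{u:F(e_0+u)\le K\}$, with gauge $\|\cdot\|_{\mathcal D}$. By (10) and $K\ge1$, we have $\mathrm{gw}(\mathcal D)\lesssim K$. Convexity gives $\|h-e_0\|_{\mathcal D}\le1+F(h)/K$.

With probability at least $1-\varepsilon$, we have $\Psi+\|e\|^2\lesssim K$ and, for all $u$,
$$|\langle Z-G,u\rangle|\le\alpha K\|u\|_{\mathcal D},\qquad|\langle(I-W)u,u\rangle|\lesssim\alpha\|u\|^2+\frac{K^2\|u\|_{\mathcal D}^2}{\alpha n}.\tag{11}$$
The bound on $\Psi+\|e\|^2$ is Markov's inequality.

For the first part of (11), write $Z-G=G\big((E^\top E/n)^{1/2}-I\big)$. The second factor has expected spectral norm $\lesssim\sqrt{q/n}$. Conditioning on $E$, the Sudakov–Fernique inequality bounds the expected supremum over $\mathcal D$ by $O(K\sqrt{q/n})$. Markov's inequality and $n\ge Cq$ finish this part.

For the second part, apply (T4) and Markov's inequality to $\mathcal D\cap\{\|u\|\le R\}$, where $R$ is a large multiple of $K/(\alpha\sqrt n)$. The supremum over this set is at most $\alpha R^2$. Then rescale a general $u$ by $\max(\|u\|_{\mathcal D},\|u\|/R)$.

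We work on this event from now on. Write $a=F(h)+K$ and let $h'\in\{e_0,e\}$. The vectors $h$, $h'$, and $h-h'$ have squared norm $\lesssim a$ and gauge $\lesssim a/K$. Polarization in (11) gives
$$|\langle V(h),h-h'\rangle|\lesssim\alpha a+\frac{a^2}{\alpha n}.\tag{12}$$

**Localization.** Let $h$ be a stationary point in the ball $\|h\|\le c\sqrt n$, or a minimizer of the objective over this ball. For large $C$, the ball contains $e_0$. In both cases $h$ minimizes $F-\langle\xi(h),\cdot\rangle$ over the ball, so
$$F(h)+\tfrac\kappa2\|h-e_0\|^2\le\langle\xi(h),h-e_0\rangle.$$
Since $\beta\le\kappa/4$, this implies
$$F(h)\le(1-\beta)\langle G+V(h),h-e_0\rangle+\beta\|e_0\|^2.\tag{13}$$
Combining (13) with (10) yields
$$\beta a\le O(K)+(1-\beta)\langle V(h),h-e_0\rangle.\tag{14}$$

Because $W\succeq0$, (11) gives the one-sided estimate
$$\langle V(h),h-e_0\rangle\le\alpha a+\langle h,h-e_0\rangle+\tfrac14\langle We_0,e_0\rangle\le\alpha a+O(K+\|h\|^2).$$
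For $\alpha\le\beta/2$, (14) now gives $a\lesssim(K+c^2n)/\beta$. Choose $c$ and $C$ so that this forces $a\le\alpha^2n$. The right-hand side of (12) is then $O(\alpha a)$. Returning to (14), with $\alpha$ a sufficiently small multiple of $\beta^2$, we obtain
$$a\lesssim K/\beta,\qquad|\langle V(h),h-h'\rangle|\le\beta K.\tag{15}$$
In particular, $\|h\|^2\lesssim K/\beta$. For large $C$, a minimizer over the ball is therefore interior, so it is a local minimizer.

**Comparison.** Let $h$ be a stationary point in the ball. From (13), (15), and $F\ge0$, we get $-\langle G,h-e_0\rangle\lesssim K$. Hence $\langle G,e-h\rangle\lesssim K$. Strong monotonicity of $\partial F$ gives
$$\begin{aligned}\kappa\|h-e\|^2&\le\langle\xi(h)-G,h-e\rangle\\&=(1-\beta)\langle V(h),h-e\rangle+\beta\langle G,e-h\rangle+\beta\langle h,h-e\rangle\\&\le O(\beta K)+2\beta\|h-e\|^2.\end{aligned}$$
The implicit constant does not depend on $\beta$. For small $\beta$, we conclude that $\|h-e\|\le\varepsilon\sqrt K/8$. The theorem follows with
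$$U=\frac\sigma{\sqrt n}\Big(\|e\|+\frac\varepsilon8\sqrt K\Big).\qquad∎$$

### B.4. Proof of Theorem 5

Identify the range of $\mathfrak X$ with $\mathbb R^m$, where $m\le P$. Let $\mathcal V$ be the closure of $\mathfrak X(\Theta)$, which is a cone. Let $\delta(y)$ be a measurable choice of a nearest point in $\mathcal V$, and let $r(\theta)$ be its risk at unit noise level.

For $\theta\in\mathcal V$, comparison with $\theta$ gives
$$\|\delta(\theta+g)-\theta\|\le2\sup_{u\in\mathcal S}\langle g,u\rangle,$$
where $\mathcal S$ is the set of unit vectors in $\mathfrak X(\Theta)-\mathfrak X(\Theta)$.

The coordinates of these vectors are polynomials of degree at most $\ell$ in $2k$ variables. Compare each coordinate with the numbers $i/P$ for $|i|\le P$. Two vectors with the same sign pattern are within distance $P^{-1/2}$. By (T5), $\mathcal S$ has a $P^{-1/2}$-net of log-cardinality $\lesssim k\log(2\ell P)$. The supremum exceeds the maximum over this net by at most $\|g\|/\sqrt P$. Therefore
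$$r(\theta)\lesssim k\log(2\ell P)\qquad\text{for all }\theta\in\mathcal V.$$

Take $\Phi$ from (6) with $b(\theta)=\int_\zeta^1w_\zeta(s)s^{-2}r(s\theta)\,ds$. This map does not depend on $\sigma$, and (i) follows. The same bound with the identity in place of $\mathfrak X$ gives the assertion about Theorem 4.

For (ii), let $x\in\mathcal M$. The nearest-point map is differentiable at $x$, and its derivative is the projection on the tangent space. Since $\mathcal V$ is a cone and the error is at most $2\|g\|$, dominated convergence gives
$$b(x/\sigma)\to C_\zeta k_0\qquad(\sigma\to0).$$

Let $\mathbf b(\theta)=\mathbb E\Phi(\theta+g)-\theta$ be the bias. It is smooth, it is bounded on $\mathcal V$, and $J=I+\nabla\mathbf b$. Fix $\theta\in\mathcal M$ and an orthonormal tangent basis $v_1,\dots,v_{k_0}$. Put $\bar H=I-(1-\zeta)J$ and $\phi(z)=z-1-\log z$. Since $\phi$ is convex and nonnegative,
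$$\omega(\bar H)\ge\sum_i\phi(\langle\bar Hv_i,v_i\rangle)\ge k_0\phi(\zeta)+\frac{(1-\zeta)^2}\zeta\operatorname{div}_{\mathcal M}\mathbf b(\theta).$$
The second step uses the tangent line of $\phi$ at $\zeta$ and the identity
$$\langle\bar Hv_i,v_i\rangle=\zeta-(1-\zeta)\langle\nabla\mathbf b\,v_i,v_i\rangle.$$
Because $2\phi(\zeta)/(1-\zeta)=C_\zeta-1$, inequality (6) becomes
$$\mathrm{risk}(\Phi,\theta)\le b(\theta)-(C_\zeta-1)k_0-\frac{2(1-\zeta)}\zeta\operatorname{div}_{\mathcal M}\mathbf b(\theta).$$

Set $\theta=x/\sigma$ and integrate against the given density $\chi(x)$. The tangent spaces at $x$ and $x/\sigma$ coincide. If $\mathbf h$ denotes the mean curvature vector of $\mathcal M$, the divergence theorem gives
$$\int_{\mathcal M}\chi(x)\,(\operatorname{div}_{\mathcal M}\mathbf b)(x/\sigma)\,dx=-\sigma\int_{\mathcal M}\langle\mathbf b(x/\sigma),\nabla\chi+\chi\mathbf h\rangle\,dx=O(\sigma).$$
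The limit superior of the average risk is thus at most $C_\zeta k_0-(C_\zeta-1)k_0=k_0$. ∎
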